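# THE INVARIANCE PRINCIPLE FOR MAXIMA OF PARTIAL SUM PROCESSES INDEXED BY SETS

Claude

*Autonomous unpublished manuscript*

We determine when the maxima of a set-indexed partial sum process, taken with arbitrary deterministic offsets, are asymptotically insensitive to the law of the standardized i.i.d. summands. Let the summands be subgaussian, and let the normalization be at least of the order of the expected maximum for two-sided exponential summands. Then insensitivity for one pair of laws with different symmetrizations implies it for all pairs, and is equivalent to a chaining form of Lyapunov's condition. For unsmoothed sums of bounded variables, normalized at least by their own size, the criterion is a condition on metric entropy.

*Key words and phrases.* Invariance principle, partial sum processes, universality, metric entropy, generic chaining.

## 1. Introduction.

Let $X_j$, $j\in\mathbb N^d$, be independent copies of a centered random variable $X$, and let $\mathcal A$ be a nonempty class of Borel subsets of $[0,1]^d$. Cut the unit cube into the $n^d$ cubes $I_{nj}$ with side $1/n$ and upper corner $j/n$. Given finite Borel measures $\lambda_n$, put

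$$S_n(X,A)=\sum_{j}X_j\,n^d\lambda_n(A\cap I_{nj}),\qquad A\in\mathcal A.\tag{1}$$

Lebesgue measure gives the smoothed partial sums. The uniform distribution on the points $j/n$ gives the *unsmoothed* sums $\sum_{j/n\in A}X_j$.

For masses $\lambda_n(I_{nj})$ of order $n^{-d}$, Giné and Zinn [7] proved two things about the law of large numbers $\sup_A|S_n(X,A)|=o(n^d)$. If it holds for one nondegenerate centered law, it holds for all of them; and it holds exactly when the metric entropy of $\mathcal A$ on the grid is $o(n^d)$ at every fixed accuracy.

Under smaller normalizations the process need not vanish. The question is then whether its behavior depends on $X$ only through the variance. Central limit theorems such as that of Alexander and Pyke [1] give sufficient conditions at the normalization $n^{d/2}$. Many classes, however, have maxima of an order strictly between $n^{d/2}$ and $n^d$, and no limit process. The purpose of this paper is to prove counterparts of both theorems of [7] for the invariance principle, without assuming that a limit exists.

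The class enters (1) only through the bounded set

$$T_n=\{(n^d\lambda_n(A\cap I_{nj}))_j:A\in\mathcal A\}\subset\mathbb R^{n^d}.$$

For a nonempty bounded $T\subset\mathbb R^N$ and a bounded function $c:T\to\mathbb R$, write

$$M_c(x)=\sup_{t\in T}\,[c(t)+\langle x,t\rangle],\qquad w(X,T)=E\sup_{t\in T}\langle\mathbf X,t\rangle,$$

where $\mathbf X$ is a vector of $N$ independent copies of $X$. For centered $X$ and $Y$ define

$$D(X,Y;T)=\sup_c|EM_c(\mathbf X)-EM_c(\mathbf Y)|.\tag{2}$$

Given $a_n>0$, we say that the *invariance principle* holds for the pair $(X,Y)$ if $D(X,Y;T_n)=o(a_n)$. Remark 1 translates this into a statement about the probabilities that $S_n$ stays below a boundary.

A variable is *standard* if it has mean 0 and variance 1. Two variables are *essentially different* if

$$\mathcal L(X-X')\ne\mathcal L(Y-Y'),\tag{3}$$

where primes denote independent copies. When $X$ is standard and $Y$ is standard normal, Cramér's theorem shows that (3) just says that $X$ is not normal.

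The size of $T$ will be measured by Talagrand's functionals [14]. An increasing sequence $(\mathcal P_m)_{m\ge0}$ of partitions of $T$ is *admissible* if $\#\mathcal P_0=1$ and $\#\mathcal P_m\le2^{2^m}$. With $P_m(t)$ the cell of $\mathcal P_m$ containing $t$, and $\operatorname{diam}_p$ the diameter in $\ell_p$, let

$$\Gamma_p(T)=\inf_{(\mathcal P_m)}\ \sup_{t\in T}\ \sum_{m\ge0}2^{m(1-1/p)}\operatorname{diam}_pP_m(t),\qquad2\le p\le\infty.\tag{4}$$

Let $\xi$ have density $e^{-|x|}/2$. Talagrand [12], [14] proved that, for a universal constant $L$,

$$L^{-1}w(\xi,T)\le\Gamma_2(T)+\Gamma_\infty(T)\le L\,w(\xi,T).\tag{5}$$

Our main result is Theorem 3. Suppose that $w(\xi,T_n)=O(a_n)$. If the invariance principle holds for one pair of essentially different standard subgaussian variables, then it holds for every pair of standard subgaussian variables. This happens if and only if

$$\Gamma_p(T_n)=o(a_n)\quad\text{for some, or for all, }p\in(2,\infty).$$

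Two corollaries need only that $a_n$ be at least of the order of the expected maximum for random signs. For unsmoothed sums of bounded variables, one pair again decides for all, and the criterion is the entropy condition of [7] with $n^d$ replaced by $a_n$ (Corollary 1). Invariance over all standard laws with an exponential moment is equivalent to $\Gamma_\infty(T_n)=o(a_n)$ (Corollary 2). We do not treat heavier tails, or normalizations smaller than the process itself.

The closest earlier results are upper bounds. Talagrand [13] compared Rademacher and Gaussian averages of a finite set, and related estimates appear in [3] and [4]. For bounded variables with vanishing third moment, Sharma [11] bounded the difference by a multiple of $\max_t\|t\|_4(\ln\#T)^{3/4}+\max_t\|t\|_\infty\ln\#T$. Up to constants, these two terms dominate $\Gamma_4(T)$ and $\Gamma_\infty(T)$. Sharp rates of Gaussian approximation over rectangles, for arbitrary covariance, are obtained in [5].

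The main new point here is a lower bound for $D$ that applies to every bounded set and every essentially different standard subgaussian pair (Theorem 2). A Taylor expansion expresses the effect of changing the law through cumulants of a Gibbs measure. These cumulants may vanish or cancel. Lemma 2 constructs offsets for which they do not.

As to notation, $\varepsilon$ is a random sign independent of everything else, and $g$ is standard normal. A variable $X$ *has an exponential moment* if $Ee^{u|X|}<\infty$ for some $u>0$, and is *subgaussian* if $Ee^{uX^2}<\infty$ for some $u>0$. We write $\kappa_l$ for the $l$th cumulant and $\mathrm{KL}$ for relative entropy. Universal constants are denoted by $L$. Constants $C$ may depend on the laws and on fixed parameters, but never on $N$ or $T$. Both may change from line to line.

We will often merge two admissible sequences into $(\mathcal P_{m-1}\vee\mathcal P'_{m-1})_{m\ge1}$, preceded by $\{T\}$. The result is admissible, and the sums in (4) grow by a factor of at most 3.

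## 2. Results and proofs.

The class $\mathcal A$ may depend on $n$; in fact $T_n$ may be any sequence of nonempty bounded subsets of Euclidean spaces. The functions $M_c$ are convex and Lipschitz, so there are no problems of measurability.

Let $D^+(X,Y;T)$ be the supremum in (2) without absolute values, and let $D^-(X,Y;T)=D^+(Y,X;T)$. Thus $D=\max(D^+,D^-)$. We omit the variables when they are clear. Put $X^R=XI(|X|\le R)-EXI(|X|\le R)$.

**LEMMA 1.** *All variables below are centered.*

(a) *$D^+$ and $D^-$ are nonnegative, increasing in $T$, and invariant under translations of $T$. They are positively homogeneous in $T$ and in the pair $(X,Y)$. Also, $D(T)$ is the supremum of $D(S)$ over finite $S\subset T$.*

(b) *For sums of independent variables,*
$$D(X_1+X_2,Y_1+Y_2;T)\le D(X_1,Y_1;T)+D(X_2,Y_2;T).$$

(c) *If $\nu$ is a finitely supported probability on $T$, $\beta>0$ and $F(x)=\ln\int e^{\beta\langle x,t\rangle}d\nu(t)$, then $|EF(\mathbf X)-EF(\mathbf Y)|\le\beta D(X,Y;T)$.*

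(d) *If $X$ and $Y$ are subgaussian, then for all sufficiently large $R$ and all $T$,*

$$w(\varepsilon XI(|X|>R),T)\le\frac CR\,w(\xi,T),\qquad|D(X,Y;T)-D(X^R,Y^R;T)|\le\frac CR\,w(\xi,T).$$

PROOF. (a) Monotonicity follows on letting $c$ decrease to $-\infty$ off a subset, and a singleton gives the value 0. Translation invariance follows from centering, and homogeneity from rescaling $c$. For the last assertion, approximate the graph of $c$ by finite subsets.

(b) Replace one summand at a time. Condition on the other and absorb it into $c$.

(c) If the $\zeta_t$ are independent centered Gumbel variables, then $\ln\sum_te^{y_t}=E\max_t(y_t+\zeta_t)$. Hence $F/\beta$ is an average of functions $M_c$ over the support of $\nu$.

(d) For large $R$ and all $u>0$ we have $P\{|X|>\max(u,R)\}\le e^{-uR/C}$. So $|X|I(|X|>R)$ is stochastically smaller than $C|\xi|/R$, and the contraction principle [9] gives the first inequality. By symmetrization,
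$$|EM_c(\mathbf X)-EM_c(\mathbf X^R)|\le\max_\pm w(\pm(X-X^R),T)\le2w(\varepsilon XI(|X|>R),T),$$
which gives the second. $\square$

We begin with the upper bound. It is proved by Lindeberg's method, as in [4], but with one soft maximum for each scale. Nested soft maxima are familiar from Ruelle's cascades [10] and from entropic regularization on trees [6]. An inequality like the second one in (6) is used for another purpose in [2].

**THEOREM 1.** *If $X$ and $Y$ are standard and have an exponential moment, then for every bounded $T$,*

$$D(X,Y;T)\le C\left[\big(w(\varepsilon,T)\,\Gamma_\infty(T)\big)^{1/2}+\Gamma_\infty(T)\right].$$

PROOF. We may assume that $Y=\varepsilon$ and that $T$ is finite with at least two points. Write $\Gamma=\Gamma_\infty(T)$. Given $c$ and $\eta>0$, we construct a smooth convex function $F$ such that

$$M_c-32\Gamma/\eta\le F\le M_c,\qquad|\partial_i^3F|\le9\eta\,\partial_i^2F\quad(i\le N).\tag{6}$$

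Choose an admissible sequence with $\sum_m2^m\operatorname{diam}_\infty P_m(t)\le2\Gamma$ for all $t$. Let $r_l=2^{-l}\operatorname{diam}_\infty T$, and let $m_l(t)$ be the least $m$ with $\operatorname{diam}_\infty P_m(t)\le r_l$. The sets $P_{m_l(t)}(t)$ form a partition $\mathcal B_l$, and $m_l$ is constant on its cells. These partitions increase from $\mathcal B_0=\{T\}$ to the partition into singletons, reached at some level $l_*$. Give $B\in\mathcal B_l$ the weight $\omega_l(B)=2^{-2^{m_l+1}}$. The total weight at each level is at most $\sum_m2^{-2^m}<1$.

Let $\beta_l=\eta/r_l$. Starting from $F_{l_*,\{t\}}(x)=c(t)+\langle x,t\rangle$, define

$$F_{l,B}=\beta_l^{-1}\ln\sum_{G\in\mathcal B_{l+1},\,G\subset B}\omega_{l+1}(G)\exp(\beta_lF_{l+1,G}),\qquad B\in\mathcal B_l,$$

and let $F=F_{0,T}$. Then $F\le M_c$, and for every $t$,

$$F(x)\ge c(t)+\langle x,t\rangle-\eta^{-1}\sum_lr_l\,2^{m_{l+1}(t)+1}.$$

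If $m_{l+1}(t)=m$, then $m\ge1$ and $r_l<2\operatorname{diam}_\infty P_{m-1}(t)$. For fixed $m$, these $r_l$ therefore add up to at most $4\operatorname{diam}_\infty P_{m-1}(t)$. This proves the first part of (6).

Fix $x$ and $i$, and let primes denote $\partial_i$. The numbers
$$p(B,G)=\omega_{l+1}(G)\exp\{\beta_l(F_{l+1,G}-F_{l,B})\}$$
are the transition probabilities of a Markov chain $B_0\supset B_1\supset\cdots$. Put $y=F'_{l+1,G}-F'_{l,B}$. Then $\sum_Gpy=0$ and $p'=\beta_lpy$, so that

$$F''_{l,B}=\sum_Gp\,(F''_{l+1,G}+\beta_ly^2),\qquad F'''_{l,B}=\sum_Gp\,(F'''_{l+1,G}+3\beta_lyF''_{l+1,G}+\beta_l^2y^3).$$

Let $y_l$ be the value of $y$ at the step from $B_l$ to $B_{l+1}$. Taking expectations along the chain,

$$F''=E\sum_l\beta_ly_l^2,\qquad F'''=E\sum_l\beta_l^2y_l^3+3E\sum_{l<j}\beta_l\beta_jy_ly_j^2.$$

Both terms of $y_l$ are averages of $t_i$ over $B_l$. Hence $|y_l|\le r_l$, that is, $\beta_l|y_l|\le\eta$. With $z_l=\beta_l^{1/2}|y_l|$ we obtain

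$$|F'''|\le\eta E\Big[\sum_lz_l^2+3\sum_{l<j}2^{-(j-l)/2}z_lz_j\Big]\le9\eta E\sum_lz_l^2.$$

This completes the proof of (6).

By (6), the function $f(u)=F(x+ue_i)$ satisfies $e^{-9\eta|u|}f''(0)\le f''(u)\le e^{9\eta|u|}f''(0)$. So for centered $Z$, the quantity $Ef(Z)-f(0)$ lies between the two numbers $\frac12f''(0)EZ^2e^{\pm9\eta|Z|}$. Now $EX^2e^{\pm9\eta|X|}=1+O(\eta)$. Hence there are $C$ and $\eta_0$, depending only on the law of $X$, such that for $\eta\le\eta_0$,

$$Ef((1-C\eta)\varepsilon)\le Ef(X)\le Ef((1+C\eta)\varepsilon).$$

Apply this to the coordinates in turn, and note that $|EM_c(s\boldsymbol\varepsilon)-EM_c(\boldsymbol\varepsilon)|\le|s-1|w(\varepsilon,T)$. We get
$$D(X,\varepsilon;T)\le C\eta\,w(\varepsilon,T)+32\Gamma/\eta.$$
It remains to optimize over $\eta\le\eta_0$. $\square$

The converse takes three lemmas. The first two concern a single scale. Fix an even integer $k\ge4$ and $\tau\in(0,1)$. We consider numbers $H\ge1$ and finite sets $T\subset[-1,1]^N$ such that

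$$\ln\#T\ge\tau H,\qquad\|t\|_2^2\le H,\qquad\|s-t\|_k^k\ge\tau H\qquad(s,t\in T,\ s\ne t).\tag{7}$$

For a probability $\nu$ on $T$, let $\nu_i$ be the law of $t_i$ under $\nu$, and put $\mathcal K(\nu)=\sum_i\kappa_k(\nu_i)$.

**LEMMA 2.** *There is $h=h(k,\tau)>0$ with the following property. If (7) holds, then there are a probability $\nu$ on $T$ and a sign $\sigma$ such that*

$$\sigma\mathcal K(\mu)\ge hH\quad\text{whenever}\quad\mathrm{KL}(\mu\,\|\,\nu)\le hH.$$

PROOF. *Step 1.* We write $\mathcal K$ as an integral over $k$ independent points. Expand $\kappa_k$ in terms of moments. Replace each product of moments of orders $b_1,\dots,b_r$ by the symmetrization, in $k$ variables, of $x_1^{b_1}\cdots x_r^{b_r}$. The result is Fisher's $k$-statistic: a symmetric polynomial $\kappa(x_1,\dots,x_k)$, homogeneous of degree $k$, whose expectation at i.i.d. arguments is their $k$th cumulant. Its only monomial involving all the variables is $-(k-1)!\,x_1\cdots x_k$. On $T^k$ let

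$$K(t^1,\dots,t^k)=\sum_i\kappa(t_i^1,\dots,t_i^k),\qquad\text{so that}\qquad\mathcal K(\nu)=\int K\,d\nu^{\otimes k}.$$

Let $\nu$ be any probability on $T$, and let $m_i$ and $v_i$ be the mean and variance of $\nu_i$. The component of order $k$ in the Hoeffding decomposition of $K$ under $\nu^{\otimes k}$ is $-(k-1)!\sum_i\prod_{a\le k}(t_i^a-m_i)$. Since $k$ is even,

$$\operatorname{Var}_{\nu^{\otimes k}}K\ge\sum_{i,j}\operatorname{Cov}_\nu(t_i,t_j)^k\ge\sum_iv_i^k.\tag{8}$$

The cumulant $\kappa_k(\nu_i)$ differs from the $k$th central moment by a combination of products of two or more central moments, each of order at least 2. As $|t_i|\le1$, it follows that

$$\kappa_k(\nu_i)\ge2^{-k}\iint|s_i-t_i|^k\,d\nu(s)\,d\nu(t)-Cv_i^2.$$

For any $\theta>0$ we have $v_i^2\le\theta v_i+\theta^{2-k}v_i^k$, and $\sum_iv_i\le H$. Choose $\theta$ with $C\theta=2^{-k-2}\tau$ and sum over $i$. By (7) and (8), there is $B=B(k,\tau)$ such that, for every $\nu$,

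$$\mathcal K(\nu)+B\operatorname{Var}_{\nu^{\otimes k}}K\ge2^{-k}\tau H\left[\nu^{\otimes k}\{t^1\ne t^2\}-\tfrac14\right].\tag{9}$$

*Step 2.* We tilt by $K$ while staying among mixtures of product measures. Let $V$ be the space of polynomials of degree at most $k$ in one variable. The $k$th tensor powers of the elements of any nonempty open subset of $V$ span the symmetric $k$-tensors. Indeed, a linear form that annihilates these powers defines a polynomial on $V$ vanishing on an open set. Therefore $\kappa$ is a finite sum

$$\kappa(x_1,\dots,x_k)=\sum_j\alpha_j\prod_{a\le k}\ell_j(x_a),$$

with polynomials $\ell_j$ that are positive on $[-1,1]$ and normalized by $\ell_j(0)=1$. Define

$$q(x_1,\dots,x_k)=\sum_j|\alpha_j|\Big[\prod_a\ell_j(x_a)-1-\sum_a(\ell_j(x_a)-1)\Big],$$

and let $Q(t^1,\dots,t^k)=\sum_iq(t_i^1,\dots,t_i^k)$. On $[-1,1]^k$ we have $|q|+|\kappa|\le C\sum_ax_a^2$. Hence, with $C_1=C_1(k)$,

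$$|Q|+|K|\le C_1H\quad\text{on }T^k.\tag{10}$$

Let $\rho=\tau/(4C_1)$. For $|u|\le\rho$ define

$$\psi(u)=\ln\sum_{T^k}e^{\rho Q+uK},\qquad\pi_u=e^{\rho Q+uK-\psi(u)}.$$

For a suitable function $\phi$ on $T$,

$$\rho Q+uK=\sum_{i,j}(\rho|\alpha_j|+u\alpha_j)\prod_a\ell_j(t_i^a)+\sum_a\phi(t^a).$$

The coefficients in the double sum are nonnegative. On expanding its exponential in a power series, we see that $\pi_u$ is a sum of nonnegative multiples of functions $\prod_af(t^a)$ with $f>0$. Thus the probability $\pi_u$ is a mixture of measures of the form $\nu^{\otimes k}$.

*Step 3.* Suppose that $H\ge H_0$, where $H_0=H_0(k,\tau)$ will be large. By (10),
$$\pi_u\{t^1=t^2\}\le e^{2C_1\rho H}/\#T\le e^{-\tau H/2}\le\tfrac12.$$
The mean and variance of $K$ under $\pi_u$ are $\psi'(u)$ and $\psi''(u)$. The variance under a mixture is at least the average of the variances. Averaging (9) therefore gives

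$$\psi'(u)+B\psi''(u)\ge2^{-k-2}\tau H,\qquad|u|\le\rho.$$

Integrating over $[-\rho/2,\rho/2]$, we find
$$(\rho+2B)\max_{|u|\le\rho/2}|\psi'(u)|\ge2^{-k-2}\tau\rho H.$$
So there are $|u|\le\rho/2$ and a sign $\sigma$ with $\sigma\psi'(u)\ge4h_1H$, where $h_1=h_1(k,\tau)>0$ does not depend on $H_0$.

Let $u'=u+\sigma\rho/2$ and $G=\{\sigma K<2h_1H\}$. By Markov's inequality and the convexity of $\psi$,

$$\pi_{u'}(G)\le\exp\{\rho h_1H+\psi(u)-\psi(u')\}\le e^{-\rho h_1H}.$$

Some component $\nu^{\otimes k}$ of $\pi_{u'}$ obeys the same bound. If $\mathrm{KL}(\mu\|\nu)\le hH$, the entropy inequality gives

$$\mu^{\otimes k}(G)\le\frac{khH+\ln2}{\rho h_1H}.$$

By (10), $\sigma\mathcal K(\mu)\ge2h_1H-(2h_1+C_1)H\mu^{\otimes k}(G)$. This is at least $h_1H\ge hH$ if $h$ is small and $H_0$ is large.

*Step 4.* Suppose that $H<H_0$, and take distinct $s,t\in T$. The measure with masses $1-p$ and $p$ at these points has $\mathcal K=b(p)\|s-t\|_k^k$, where $b(p)$ is the $k$th cumulant of the Bernoulli law. This is a polynomial with $b(p)/p\to1$ as $p\to0$. Fix $p_0\in(0,1)$ with $b(p_0)>0$, and let $\nu$ be the corresponding measure.

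If $\mathrm{KL}(\mu\|\nu)\le hH$, then $\mu$ lives on the same two points, and its parameter satisfies $|p-p_0|\le(hH_0)^{1/2}$ by Pinsker's inequality. For small $h$ we get $\mathcal K(\mu)\ge b(p_0)\tau H/2\ge hH$. $\square$

Let $X$ and $Y$ be essentially different standard variables with an exponential moment. Their symmetrizations are determined by their cumulants. So there is an even $k\ge4$ with $\kappa_k(X)\ne\kappa_k(Y)$. From now on, $k$ is the least such integer.

**LEMMA 3.** *For such $X$ and $Y$ and each $\tau\in(0,1)$, there is $f>0$, depending only on $\tau$ and the two laws, such that (7) implies $D(X,Y;T)\ge fH$.*

PROOF. We first remove the differences in the cumulants of lower order. Given $2\le l<k$, use independent copies to form the pair

$$2X_0+Y_1+\dots+Y_{2^l},\qquad2Y_0+X_1+\dots+X_{2^l}.$$

Passing to this pair multiplies the difference of the $j$th cumulants by $2^j-2^l$. By Lemma 1, it multiplies $D$ by at most $2+2^l$. After doing this for each $l$, we may assume that $X$ and $Y$ are centered, have an exponential moment, and have equal moments up to order $k-1$, while $e:=EX^k-EY^k\ne0$. Their common variance will play no role.

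Take $\nu$, $\sigma$ and $h$ from Lemma 2. For small $\beta>0$ let

$$F(x)=\ln\int\exp(\beta\langle x,t\rangle)\,d\nu(t),\qquad d\nu^x=\exp(\beta\langle x,t\rangle-F(x))\,d\nu.$$

Let $\mathbf Z$ have i.i.d. coordinates with law $u\mathcal L(X)+(1-u)\mathcal L(Y)$, and put $\varphi(u)=EF(\mathbf Z)$ for $0\le u\le1$. Taking $X$ and $Y$ independent of $\mathbf Z$, we have

$$\varphi'(u)=\sum_iE\big[\Lambda_i(\beta(X-Z_i))-\Lambda_i(\beta(Y-Z_i))\big],\qquad\Lambda_i(y)=\ln\int\exp(yt_i)\,d\nu^{\mathbf Z}.$$

Expand $\Lambda_i$ at 0 to order $k$. Given $\mathbf Z$, the moments of $X-Z_i$ and $Y-Z_i$ agree up to order $k-1$ and differ by $e$ at order $k$. We claim that consequently

$$\Big|\varphi'(u)-\frac{e\beta^k}{k!}E\mathcal K(\nu^{\mathbf Z})\Big|\le C\beta^{k+1}H,\tag{11}$$

uniformly in $u$ and in small $\beta$.

To bound the remainder, let $b_i(z)=\int t_i^2\,d\nu^x$, where $x$ is $\mathbf Z$ with its $i$th coordinate replaced by $z$. Since $|t_i|\le1$, we have $b_i(z)\le\exp(2\beta|z-z'|)b_i(z')$. The $(k+1)$st cumulant of a law on $[-1,1]$ is at most $C$ times its second moment in absolute value. So the remainder in $\Lambda_i(\beta(X-Z_i))$ is at most

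$$C\beta^{k+1}|X-Z_i|^{k+1}\exp\{2\beta(|X|+|Z_i|)\}\,b_i(0).$$

As $b_i(0)$ is independent of $(X,Z_i)$, the expectation of this is at most $C\beta^{k+1}Eb_i(0)\le C\beta^{k+1}Eb_i(Z_i)$. The same holds for $Y$. Since $\sum_ib_i(Z_i)\le H$, (11) follows.

Next, Jensen's inequality gives $\mathrm{KL}(\nu^{\mathbf Z}\|\nu)\le F(2\mathbf Z)-2F(\mathbf Z)$ and $EF(\mathbf Z)\ge0$. For small $\beta$ it also gives

$$EF(2\mathbf Z)\le\ln\int E\exp(2\beta\langle\mathbf Z,t\rangle)\,d\nu\le C\beta^2H.$$

Hence $P\{\mathrm{KL}(\nu^{\mathbf Z}\|\nu)>hH\}\le C\beta^2/h$. By Lemma 2 and (10), $\sigma E\mathcal K(\nu^{\mathbf Z})\ge hH/2$ for all $u$ if $\beta$ is small. Fix $\beta$ small enough, depending only on $\tau$ and the laws, and integrate (11). We obtain
$$|EF(\mathbf X)-EF(\mathbf Y)|\ge\frac{|e|\beta^khH}{4\,k!}.$$
Lemma 1(c) completes the proof. $\square$

The next lemma adds up the discrepancies from different scales, although their signs may differ. It is modeled on Talagrand's growth condition for Gaussian processes [14]. Put $\Phi=D^++D^-$.

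**LEMMA 4.** *Let $X$ and $Y$ be centered and bounded by $R$. Let $S=\{t^1,\dots,t^J\}$ consist of $J\ge2$ points, and suppose that $t^j\in B_j\subset B$ with $B$ bounded and $\operatorname{diam}_2B_j\le r$. Then*

$$\Phi(B)\ge D(S)+\min_j\Phi(B_j)-LRr(\ln J)^{1/2}.$$

PROOF. By symmetry, assume that $D(S)=D^+(S)$. Given offsets $c_j$ on $B_j$, let
$$M^j(x)=\sup_{t\in B_j}[c_j(t)+\langle x,t-t^j\rangle].$$
We can choose $c_j$ so that $EM^j(\mathbf Y)=0$ and $EM^j(\mathbf X)$ is as close as we wish to $D^+(B_j)$.

Each $M^j$ is convex and $r$-Lipschitz for the Euclidean norm. By Talagrand's concentration inequality ([8], Section 4.2), $P\{|M^j(\mathbf X)-EM^j(\mathbf X)|>LRru\}\le2e^{-u^2}$ for $u>0$. Therefore
$$E\max_j|M^j(\mathbf X)-EM^j(\mathbf X)|\le LRr(\ln J)^{1/2},$$
and likewise for $\mathbf Y$.

For any $c$ on $S$, the function $\max_j[c(t^j)+\langle x,t^j\rangle+M^j(x)]$ is a supremum with offsets over $\bigcup_jB_j$. Evaluate it at $\mathbf X$ and at $\mathbf Y$, replace each $M^j$ by its mean, and optimize over $c$. This gives

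$$D^+(B)\ge D^+(S)+\min_jD^+(B_j)-LRr(\ln J)^{1/2}.$$

If the minimum is attained at $j_0$, add the inequality $D^-(B)\ge D^-(B_{j_0})$. $\square$

**THEOREM 2.** *Let $X$ and $Y$ be essentially different standard subgaussian variables, and let $k$ be the least even integer with $\kappa_k(X)\ne\kappa_k(Y)$. For every $\theta>0$ there is $C$, depending only on $\theta$ and the two laws, such that for all $N$ and all bounded $T\subset\mathbb R^N$,*

$$\Gamma_k(T)\le\theta\,w(\xi,T)+C\,D(X,Y;T).$$

PROOF. It is enough to take $\theta\le1/2$ and prove the bound with $L\theta$ in place of $\theta$. Write $W=w(\xi,T)$. By (5) and merging, there is an admissible sequence for which the numbers

$$s_m(t)=\max\{\operatorname{diam}_\infty P_m(t),\ 2^{-m/2}\operatorname{diam}_2P_m(t)\}$$

satisfy $\sum_m2^ms_m(t)\le LW$ for all $t$. Note that $s_m$ is constant on the cells of $\mathcal P_m$, and that

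$$\operatorname{diam}_kP_m(t)\le2^{m/k}s_m(t).\tag{12}$$

Call a subset $S$ of a cell of $\mathcal P_m$ *spread* if it has exactly $2^{2^m}$ points, at mutual $\ell_k$ distances greater than $\theta2^{m/k}s_m$. For such an $S$ and $t\in S$, the set $S_0=(S-t)/s_m$ satisfies (7) with $H=2^m$ and $\tau=\theta^k$. Also $w(\xi,S_0)\le LH$, by (5).

Let $D_R$ and $\Phi_R$ refer to the pair $(X^R,Y^R)$. By Lemmas 3 and 1(d), there are $f>0$ and $R_0$, depending only on $\theta$ and the laws, such that

$$D_R(S)\ge f2^ms_m\quad\text{for all spread }S\text{ and all }R\ge R_0.\tag{13}$$

Fix $R\ge R_0$ and a positive integer $q$. Say that $t$ is *$m$-regular* if

$$s_{m+q}(t)\le2^{-2q/3}s_m(t)\qquad\text{and}\qquad\Phi_R(P_{m+q}(t))>\Phi_R(P_m(t))-f2^{m-1}s_m(t).$$

Suppose that a cell $B\in\mathcal P_m$ contains a spread set of $m$-regular points $t^j$. Apply Lemma 4 with $B_j=P_{m+q}(t^j)$ and $r=2^{m/2-q/6}s_m$. With (13), it gives

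$$\Phi_R(B)>\Phi_R(B)+(f/2-LR2^{-q/6})\,2^ms_m.$$

Let $q$ be the least positive integer for which $LR2^{-q/6}\le f/2$ and $2^{-q/3}\le\theta$. Then no such spread set exists. Moreover, $q=O(\ln R)$ as $R\to\infty$.

By taking a maximal separated subset, we can thus split the $m$-regular points of each cell of $\mathcal P_m$ into fewer than $2^{2^m}$ sets of $\ell_k$ diameter at most $2\theta2^{m/k}s_m$. Put the remaining points of the cell into one further set. This defines a partition $\mathcal Q_m$ of $T$ with at most $2^{2^{m+1}}$ cells.

The sequence whose first two terms are $\{T\}$, and whose term of index $m+2$ is $\mathcal Q_0\vee\dots\vee\mathcal Q_m$, is admissible. By (12) it yields

$$\Gamma_k(T)\le3\operatorname{diam}_kT+L\theta W+4\sup_t\sum_{m:\ t\text{ not }m\text{-regular}}2^ms_m(t).\tag{14}$$

If $t$ is not $m$-regular, then

$$2^ms_m(t)\le2^{-q/3}2^{m+q}s_{m+q}(t)+\frac2f\big[\Phi_R(P_m(t))-\Phi_R(P_{m+q}(t))\big].$$

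The sequence $\Phi_R(P_m(t))$ is nonnegative and nonincreasing in $m$. So the last sum in (14) is at most $L\theta W+4qD_R(T)/f$.

Further, $\operatorname{diam}_kT\le s_0$. If $\operatorname{diam}_kT>\theta s_0$, then $T$ contains a spread pair, and (13) gives $s_0\le D_R(T)/f$. Combining these estimates with Lemma 1(d),

$$\Gamma_k(T)\le L\theta W+\frac{Lq}fD_R(T)\le\Big(L\theta+\frac{Cq}{fR}\Big)W+\frac{Lq}fD(X,Y;T).$$

Since $q/R\to0$, we can fix $R$, independently of $T$, so that $Cq/(fR)\le\theta$. $\square$

We come to the main result.

**THEOREM 3.** *Suppose that $w(\xi,T_n)=O(a_n)$, and let $X$ and $Y$ be essentially different standard subgaussian variables. The following conditions are equivalent:*

(i) *$D(X,Y;T_n)=o(a_n)$;*

(ii) *$D(Z_1,Z_2;T_n)=o(a_n)$ for all standard subgaussian $Z_1$ and $Z_2$;*

(iii) *$\Gamma_p(T_n)=o(a_n)$ for some $p\in(2,\infty)$;*

(iv) *$\Gamma_p(T_n)=o(a_n)$ for every $p\in(2,\infty)$.*

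PROOF. Only (i) $\Rightarrow$ (iv) and (iii) $\Rightarrow$ (ii) need an argument.

Assume (i). Theorem 2 gives $\Gamma_k(T_n)=o(a_n)$. By (5), $\Gamma_2(T_n)$ and $\Gamma_\infty(T_n)$ are $O(a_n)$. Merging and Hölder's inequality show that $\Gamma_p\le L\Gamma_{p_0}^{1-u}\Gamma_{p_1}^u$ whenever $1/p=(1-u)/p_0+u/p_1$ and $0<u<1$. Interpolating between $k$ and either 2 or $\infty$, we obtain (iv).

Assume (iii). We truncate the links of a chain, a standard device [14]. Choose an admissible sequence for $T_n$ such that $\delta_m(t)=\operatorname{diam}_pP_m(t)$ satisfies $\sum_m2^{m(1-1/p)}\delta_m(t)\le2\Gamma_p(T_n)$. Choose a point in each cell, and let $\pi_m(t)$ be the one chosen in $P_m(t)$. Obtain $y_m(t)$ from $\pi_{m+1}(t)-\pi_m(t)$ by setting to zero the coordinates whose absolute value exceeds $2^{-m/p}\delta_m(t)$. The part removed has $\ell_1$ norm at most $2^{m(1-1/p)}\delta_m(t)$.

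Let $u(t)=\pi_0(t)+\sum_my_m(t)$. If $s\in P_m(t)$, then $y_l(s)=y_l(t)$ for $l<m$, and so $\|u(s)-u(t)\|_\infty\le C2^{-m/p}\delta_m(t)$. Put $U_n=u(T_n)$ and $V_n=\{t-u(t):t\in T_n\}$. Transfer the partitions to $U_n$ by choosing one preimage of each point. We get

$$\Gamma_\infty(U_n)+\sup_{v\in V_n}\|v\|_1\le C\,\Gamma_p(T_n)=o(a_n).\tag{15}$$

Since $w(\varepsilon,T_n)\le w(\xi,T_n)$, it follows that $w(\varepsilon,U_n)\le w(\varepsilon,T_n)+o(a_n)=O(a_n)$. By Theorem 1,

$$D(Z_1,Z_2;U_n)=o(a_n)\quad\text{for all standard }Z_1,Z_2\text{ with an exponential moment}.\tag{16}$$

In particular $w(\xi,U_n)=O(a_n)$, and hence $w(\xi,V_n)\le w(\xi,T_n)+w(\xi,U_n)=O(a_n)$.

Let $Z$ be standard and subgaussian. Replacing $\langle\mathbf Z,t\rangle$ by $\langle\mathbf Z,u(t)\rangle$ turns $M_c$ into a supremum with offsets over $U_n$. By symmetrization and Lemma 1(d), it changes the expectation by at most

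$$2w(\varepsilon Z,V_n)\le2R\sup_{v\in V_n}\|v\|_1+\frac CR\,w(\xi,V_n).$$

Letting first $n$ and then $R$ tend to infinity, we see that this change is $o(a_n)$, uniformly in $c$. Now (16) gives (ii). $\square$

For unsmoothed sums $T_n\subset\{0,1\}^{n^d}$, and $\#T_n$ is the number $\Delta_n^{\mathcal A}$ of traces of $\mathcal A$ on the grid. Distinct points of $\{0,1\}^N$ are at $\ell_\infty$ distance 1, so

$$L^{-1}\ln\#T\le\Gamma_\infty(T)\le L\ln\#T,\qquad T\subset\{0,1\}^N.\tag{17}$$

In this case, for bounded variables, only one scale matters and the assumption on $a_n$ can be weakened. Let $N_n(r)$ be the least number of members of $\mathcal A$ needed to approximate every $A\in\mathcal A$ to within $r$ grid points in symmetric difference.

**COROLLARY 1.** *Consider unsmoothed sums, with $w(\varepsilon,T_n)=O(a_n)$. Let $X$ and $Y$ be essentially different bounded standard variables. The following conditions are equivalent:*

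(i) *$D(X,Y;T_n)=o(a_n)$;*

(ii) *$D(Z_1,Z_2;T_n)=o(a_n)$ for all bounded standard $Z_1$ and $Z_2$;*

(iii) *$\ln N_n(\tau a_n)=o(a_n)$ for every $\tau>0$.*

PROOF. Multiplying $a_n$ by a constant, assume that $w(\varepsilon,T_n)\le a_n$. Suppose that (iii) holds and $|Z_1|,|Z_2|\le R$. If $U_n\subset T_n$ is a minimal $\tau a_n$-net for the $\ell_1$ distance, then
$$D(Z_1,Z_2;T_n)\le2R\tau a_n+D(Z_1,Z_2;U_n).$$
The last term is $o(a_n)$, by Theorem 1 and (17). This proves (ii), which contains (i).

Suppose that (iii) fails. Then for some $\tau\in(0,1)$ and infinitely many $n$, the set $T_n$ has a subset $S$ of $\lceil\exp(\tau a_n)\rceil\ge2$ points at mutual $\ell_1$ distances at least $\tau a_n$. For these $n$ we have $a_n\ge w(\varepsilon,S)\ge1/2$, so $\ln\#S\le3a_n$. Theorem 1 and (17) give $w(g,S)\le La_n$.

By Sudakov's minoration [9], $S$ is covered by at most $\exp(La_n^2/H)$ Euclidean balls of radius $H^{1/2}$ centered in $S$. Take $H=L_1a_n/\tau$, with $L_1\ge2$ a large universal constant. One of the balls then contains at least $\exp(\tau a_n/2)$ points of $S$. Since $\|s-t\|_k^k=\|s-t\|_1$ on $S$, these points, translated by the center, satisfy (7) with $\tau^2/(2L_1)$ in place of $\tau$. By Lemma 3, (i) fails. $\square$

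For $a_n=n^d$, condition (iii) is condition (iii) of [7], Corollary 1, with $p=1$. The other entropy used there, $\ln\Delta_n^{\mathcal A}$, turns out to correspond to a larger family of laws.

**COROLLARY 2.** *Suppose that $w(\varepsilon,T_n)=O(a_n)$. The invariance principle holds for all pairs of standard variables with an exponential moment if and only if $\Gamma_\infty(T_n)=o(a_n)$. For unsmoothed sums, this condition is $\ln\Delta_n^{\mathcal A}=o(a_n)$.*

PROOF. Sufficiency is Theorem 1. Conversely, invariance for the pair $(\xi/\sqrt2,\varepsilon)$ gives $w(\xi,T_n)=O(a_n)$. So Theorem 3 applies to $(\varepsilon,g)$, and we have sets $U_n$ and $V_n$ satisfying (15) and (16).

Let $Z=\xi I(|\xi|>R)$, with standard deviation $\sigma_R$. Compare $Z/\sigma_R$ with $\varepsilon$, on $T_n$ by hypothesis and on $U_n$ by (16). This gives

$$w(\xi,V_n)\le R\sup_{v\in V_n}\|v\|_1+w(Z,T_n)+w(Z,U_n)\le2\sigma_R\,w(\varepsilon,T_n)+o(a_n).$$

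As $\sigma_R\to0$, we have $w(\xi,V_n)=o(a_n)$, and then $\Gamma_\infty(V_n)=o(a_n)$ by (5). Merging gives $\Gamma_\infty(T_n)\le L[\Gamma_\infty(U_n)+\Gamma_\infty(V_n)]=o(a_n)$. The last assertion is (17). $\square$

**REMARK 1.** Suppose that $\emptyset\in\mathcal A$, so that $0\in T_n$. Then $\max(M_c,u)$ is again a supremum with offsets. Hence $E(M_c(\mathbf X)-u)^+$ and $E(M_c(\mathbf Y)-u)^+$ differ by at most $D(X,Y;T_n)$ for every $u$. Taking difference quotients in $u$, we get, for every bounded boundary $b$ on $\mathcal A$ and every $\theta>0$,

$$P\{S_n(Y,A)\le b(A)\ \forall A\}\le P\{S_n(X,A)\le b(A)+\theta a_n\ \forall A\}+\frac{2D(X,Y;T_n)}{\theta a_n}.$$

The same holds with $X$ and $Y$ interchanged. So the invariance principle implies that the Lévy distance between the laws of $M_c(\mathbf X)/a_n$ and $M_c(\mathbf Y)/a_n$ tends to zero uniformly in $c$.

In the settings of Theorem 3 and Corollary 1 the converse follows by uniform integrability. Indeed, $|M_c(\mathbf X)-\sup c|\le\sup_t|\langle\mathbf X,t\rangle|$. The right side has $L_2$ norm $O(a_n)$, by comparison with exponential or Rademacher series and the equivalence of their moments.

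**REMARK 2.** The following examples explain the hypotheses.

(a) Condition (3) cannot be weakened. Let $T=\{(s,\mathbf 1-s):s\in\{0,1\}^N\}$, with normalization $N$. Then $EM_c(\mathbf X)$ depends only on $\mathcal L(X-X')$. So $D(X,Y;T)=0$ for every pair that violates (3), although the entropy condition of Corollary 1 fails.

(b) In Theorem 3, the assumption $w(\xi,T_n)=O(a_n)$ cannot be replaced by $w(g,T_n)=O(a_n)$. Take the class of singletons, unsmoothed, with $a_n=(\ln n)^{1/2}$. Let $X$ be a nonnormal standard variable whose law is normal outside $[-1,1]$. It can be coupled with $g$ so that $|X-g|\le2$, and thus $D(X,g;T_n)\le2$. But $D(\varepsilon,g;T_n)$ is of order $a_n$.

(c) Without offsets, agreement can be accidental. For the Euclidean unit ball, $w(X,T)\sim N^{1/2}$ for every standard $X$. For the inscribed cube, the corresponding value is $N^{1/2}E|X|$.

**REMARK 3.** Here is an application in which the criterion can be read off. Let the sites be the edges of a connected simple graph with $m\ge2$ vertices of degrees $d_v$, and let $\mathcal A$ be the class of cuts. Then $\ln\#T=(m-1)\ln2$, and $w(\varepsilon,T)$ is of order $\sum_vd_v^{1/2}$.

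For the lower bound, color the vertices red or blue at random, and cut off those red vertices whose edges to blue vertices have a positive sum. For the upper bound, let $m_l$ be the number of vertices of degree at least $2^l$. At most $2^{l+1}m_l$ edges have their smaller endpoint degree in $[2^l,2^{l+1})$, and cuts leave at most $2^{m_l}$ traces on them. These edges therefore contribute at most $L2^{l/2}m_l$, and we sum over $l$.

By Corollary 2, along any sequence of such graphs with normalization $\sum_vd_v^{1/2}$, the invariance principle holds for all standard edge weights with an exponential moment if and only if $m^{-1}\sum_vd_v^{1/2}\to\infty$.
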